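# Remote Empirical Coordination from Finite-Valued Measurements: Sum Rate, Sample Size and Smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract—** Agents take conditionally i.i.d., finite-valued measurements of an action $X$ and report separately to a node that must produce an action $Y$ with a prescribed joint type. We compare the least sum rate $R$ with the least mean number $N$ of uncoded measurements that produce the target, when that number is drawn in advance. If the measurements have no common part, we prove that $1+R$ and $1+N$ agree within a factor independent of the target, the fidelity and the number of agents. Two further results hold for unlimited agents when the measurement and target probabilities are bounded away from zero. First, $1+R$ is within a constant factor of the least Besov $B^2_{\infty,1}$ norm of the target, viewed as a function of the measurement law. Finite total communication therefore requires two derivatives, and bounded Fisher information is not enough. Second, $R$ lies between $c_-N-o(N)$ and $c_+N+o(N)$. The constants $c_\pm$ are single-letter, and they are best possible when the set of measurement laws is the closure of its interior.

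## I. Introduction

A node in a sensor network often has to match its behaviour to an action that no device sees exactly. Many agents can measure that action, but every bit they report has a cost. The basic question is which joint behaviours can be reached with a given total amount of communication.

Empirical coordination was formalized by Cuff, Permuter and Cover [2]. Fidelity criteria appear in [3], [4], general alphabets in [5], and strong coordination with one remote observer in [6]. Mylonakis, Stavrou and Skoglund [1] posed the problem in which $L$ agents see noisy versions $\hat X$ of the action. For targets with $X-\hat X-Y$, they showed that rate $I(\hat X;Y)$ at one agent suffices, and so does rate $I(\hat X;Y|X)$ at each of infinitely many agents. They gave no converse, and targets that need more than one measurement were only approximated.

The problem is closely related to the CEO problem [7]. There, the Berger–Tung inner bound [12], [13] and the converse method of [7], [14] are close at high rates. Both, however, are optimizations over unboundedly many test channels, and they do not directly show whether a target has finite rate. They have been evaluated for particular distortion measures [7]–[11], often through error exponents or Fisher information [15], [16].

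We evaluate this optimization for general targets. The benchmark is *polling*: at each time, a randomly chosen number of agents send their measurements uncoded. Section III shows that polling loses at most a constant factor when the measurements have no common part. Under a positivity assumption, Section IV characterizes the targets of finite sum rate and finds the extreme asymptotic exchange rates between nats and polls. Section V treats imperfect coordination and arbitrary distortion measures. Our bounds contain additive constants, so they are informative at large rates. We do not determine the exact capacity region at a fixed finite rate.

The main step is Lemma 1. Arbitrarily many weak messages can be reproduced *exactly* from a number of measurements that is drawn before any data are seen and whose mean is of the order of their total information. Ben-David and Blais [21] use a related sequential conversion between weak and strong observations of a single unknown bit.

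A polling scheme is a non-adaptive Bernoulli factory [17], [20]. The link between smoothness and the running time of such factories is due to Nacu and Peres [18] and to Holtz, Nazarov and Peres [19], who characterized Hölder classes of non-integer order. Our use of derivative bounds and successive Bernstein corrections follows their approach.

## II. General Definitions

Logarithms are natural, and $\mathcal P(\mathbb A)$ denotes the set of PMFs on $\mathbb A$. The action $X\sim p_0$ takes values in a standard Borel space $\mathbb X$, which may be finite. The measurement alphabet $\mathbb A$ has finite size $m\ge2$, and the output alphabet $\mathbb Y$ is finite. Given $X=x$, the measurements $\hat X_1,\hat X_2,\dots$ are i.i.d. with law $w_x\in\mathcal P(\mathbb A)$. The source is i.i.d. over time. A *target* is a channel $p=p_{Y|X}$.

**Definition 1 (Coordination code).** A code of blocklength $n$ with $b$ agents consists of encoders $\mathbb A^n\to\mathbb M_l$, $1\le l\le b$, and a decoder $\prod_l\mathbb M_l\to\mathbb Y^n$. All may use a shared seed independent of the source. The sum rate is $n^{-1}\sum_l\log|\mathbb M_l|$.

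**Definition 2 (Polling scheme).** A polling scheme consists of a PMF $\nu$ on $\{0,1,\dots\}$ and channels $K_k$ from $\mathbb A^k$ to $\mathbb Y$. It draws $k\sim\nu$ and applies $K_k$ to $k$ measurements. Its *mean size* is $\sum_kk\nu_k$. Its *response* is
$$F(w)=\sum_k\nu_k\,\mathbb E_wK_k(\cdot|A^k),$$
where $A_1,A_2,\dots$ are i.i.d. with law $w$. The *error* of a response is
$$d(F,p)=\mathbb E\|F(w_X)-p(\cdot|X)\|_{TV}.$$

**Definition 3 (Gap).** The gap $\lambda$ is the largest number such that
$$\mathbb E\operatorname{Var}_{w_X}(g)\ge\lambda\sum_a(g(a)-\bar g)^2\quad\text{for all }g:\mathbb A\to\mathbb R,$$
where $\bar g=m^{-1}\sum_ag(a)$.

The left side equals $\frac12\mathbb E(g(\hat X_1)-g(\hat X_2))^2$. Thus, after unused symbols are removed, $\lambda>0$ exactly when two measurements have no nontrivial common function.

## III. Finite Number of Agents

This section gives inner and outer bounds whose constants do not depend on $L$.

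**Definition 4 (Perfect coordination).** A sum rate $R$ is achievable with $L$ agents if there are codes with at most $L$ agents, blocklengths $n\to\infty$, and sum rates of limit superior at most $R$, such that
$$\limsup_n\ \mathbb E\big\|P_{\pi(X)^n,Y^n}-p_{\pi(X),Y}\big\|_{TV}=0\tag{1}$$
for every finite-valued measurable map $\pi$ on $\mathbb X$. Here $P$ denotes the joint type.

Let $R_L(p)$ be the infimum of the achievable sum rates. Let $N_L(p)$ be the infimum of the mean sizes of polling schemes that use at most $L$ measurements and have $d(F,p)=0$. Empty infima are infinite. For finite $\mathbb X$, condition (1) is the criterion of [1].

**Theorem 1.** *Suppose $\lambda>0$, and put $\Gamma=2^{18}m^3/\lambda$. For every target and every $L$,*
$$\frac{N_L(p)-1}{\Gamma}\ \le\ R_L(p)\ \le\ N_L(p)\log m.$$

*Proof:* See Appendix A.

**Remark 1.** For finite $\mathbb X$ and $L$, $N_L(p)$ is the value of a linear program in the variables $\nu_k$ and $\nu_kK_k$. It was suggested in [1] that all but one agent can be switched off when $X-\hat X-Y$. Theorem 1 gives a counterpart for every target. At the price of a constant factor in $1+R$, only $O(1+R)$ agents need to be active on average, and they need no coding.

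## IV. Infinite Number of Agents

We now let each code use any finite number of agents, possibly growing with $n$, and we allow $\nu$ to have unbounded support. This defines $R_\infty(p)$ and $N_\infty(p)$. Any finite sum rate can be spread over more agents by time sharing, so the rate per agent can then be made to vanish. The sum rate is the quantity that remains.

The explicit results use the following positivity assumption.

**(P)** For some $\epsilon>0$, we have $w_x(a)\ge\epsilon$ and $p(y|x)\ge\epsilon$ for all $x,a,y$.

It implies $\lambda\ge\epsilon$. Below, $C$ denotes constants that depend only on $m$, $|\mathbb Y|$ and $\epsilon$, and $C_\delta$ may also depend on $\delta$. In particular, they do not depend on $\mathbb X$ or $p_0$. We regard $\mathcal P(\mathbb A)$ as a subset of $\mathbb R^{m-1}$.

**Definition 5 (Smoothness of a target).** For a bounded continuous $F$ on $\mathbb R^{m-1}$, let
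$$\omega(F,t)=\sup_{w,\,|h|\le t}|F(w+3h)-3F(w+2h)+3F(w+h)-F(w)|,$$
$$\|F\|_{\mathcal B}=\|F\|_\infty+\int_0^1\omega(F,t)\,t^{-3}\,dt.$$
This is the norm of the Besov space $B^2_{\infty,1}$. Let $S(p)$ be the infimum of $\|F\|_{\mathcal B}$ over continuous $F:\mathbb R^{m-1}\to\mathcal P(\mathbb Y)$ with $d(F,p)=0$.

**Theorem 2.** *(a) If $\lambda>0$, the bounds of Theorem 1 hold for $L=\infty$.*

*(b) Under (P),*
$$C^{-1}S(p)\ \le\ 1+R_\infty(p)\ \le\ C\,S(p).$$
*In particular, the sum rate is finite if and only if $p(\cdot|X)=F(w_X)$ almost surely for some PMF-valued $F\in B^2_{\infty,1}$.*

*Proof:* See Appendix A.

**Remark 2.** For every $\sigma>0$, we have $C^{2+\sigma}\subset B^2_{\infty,1}\subset C^2$. An encoder that sees $X$ needs rate at most $\log|\mathbb Y|$ for any target. Separate noisy agents need two derivatives, whereas Fisher information detects only one.

**Definition 6 (Prices of a poll).** A *test channel* $Q$ is a channel from $\mathbb A$ to a finite set, with output $U$. Its *cost* is $r(Q)=I(\hat X;U|X)$. For $h\in\mathbb R^{\mathbb A}$ with $\sum_ah(a)=0$, let
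$$J_Q(w,h)=\sum_u\frac{(hQ)(u)^2}{(wQ)(u)},\qquad J_0(w,h)=\sum_a\frac{h(a)^2}{w(a)}.$$
Let $\Omega$ be the support of the law of $w_X$. Let $\eta_{\max}(Q)$ and $\eta_{\min}(Q)$ be the extreme values of $J_Q/J_0$ over $w\in\Omega$ and $h\ne0$. Define
$$c_-=\inf_Q\frac{r(Q)}{\eta_{\max}(Q)},\qquad c_+=\inf_Q\frac{r(Q)}{\eta_{\min}(Q)},$$
where each infimum is over channels with positive denominator.

**Theorem 3.** *(a) Under (P), if $N_\infty(p)<\infty$, then for every $\delta>0$,*
$$(c_--\delta)N_\infty(p)-C_\delta\ \le\ R_\infty(p)\ \le\ (c_++\delta)N_\infty(p)+C_\delta.$$

*(b) Suppose that the $w_x(a)$ are bounded away from zero and that $\Omega$ is the closure of its interior. Then neither constant can be improved. More precisely, for every $\delta>0$ there are two sequences of targets, each with a fixed $\mathbb Y$ and a fixed $\epsilon$ in (P), along which $N_\infty\to\infty$. Along the first, $R_\infty/N_\infty\le c_-+\delta$. Along the second, $R_\infty/N_\infty\ge c_+-\delta$.*

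*Proof:* See Appendix A.

**Remark 3.** Let $\mathbb A=\{\pm1\}$ and $|\mathbb E[\hat X|X]|\le\rho<1$. Then
$$\frac{1-\rho}{2(1+\rho)}\le c_-\le c_+\le\frac1{2(1-\rho^2)}.$$
To see this, write $Q(u|\pm1)=q_u(1\pm\xi_u)$ and $s=\sum_uq_u\xi_u^2$. At a law $w$ of mean $z$,
$$J_Q/J_0=(1-z^2)\sum_u\frac{q_u\xi_u^2}{1+z\xi_u}\le(1+\rho)s.$$
Concavity of mutual information in the input gives $r(Q)\ge(1-\rho)s/2$, which proves the lower bound. Letting $\xi_u=\pm\xi\to0$ proves the upper bound.

Hence, with very noisy binary measurements, every target that satisfies (P) and has large $N_\infty$ costs about half a nat per poll. Coding then saves a factor of about $2\log2$ over uncoded polling.

## V. Imperfect Empirical Coordination

We now allow an error $\Delta$, as in [1], [4].

**Definition 7 ($\Delta$-empirical coordination).** Define $R_L(p,\Delta)$ by replacing "$=0$" with "$\le\Delta$" in (1). Define $N_L(p,\Delta)$ and $S(p,\Delta)$ by requiring $d(F,p)\le\Delta$.

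**Theorem 4.** *For every $\Delta\ge0$, the inequalities of Theorems 1, 2 and 3(a) hold for $R_L(p,\Delta)$, $N_L(p,\Delta)$ and $S(p,\Delta)$, with the same hypotheses and constants.*

Under (P), the order of the rate-fidelity function is therefore a question of approximation theory. The next theorem answers it for one family.

**Theorem 5.** *Let $X$ be uniform on $[\frac14,\frac34]$, let $\hat X\sim\mathrm{Bernoulli}(X)$, and let $Y$ be binary with*
$$p(1|x)=\tfrac12+\tfrac14(x-\tfrac12)^\alpha\,\mathbf 1\{x>\tfrac12\}.$$
*As $\Delta\to0$, up to factors depending only on $\alpha$,*
$$1+R_\infty(p,\Delta)\asymp\begin{cases}\Delta^{-(2-\alpha)/(1+\alpha)},&0\le\alpha<2,\\ \log(1/\Delta),&\alpha=2,\\ 1,&\alpha>2.\end{cases}$$

For $1\le\alpha\le2$, this target has bounded Fisher information, yet perfect coordination needs infinite sum rate.

Finally, consider the CEO problem with any reconstruction alphabet and any nonnegative measurable distortion measure. Let $D(R)$ be the infimum of the expected average distortion over codes of sum rate at most $R$, with any number of agents. Let $\beta_k$ be the Bayes risk given $k$ measurements, and put
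$$\beta(N)=\inf\Big\{\sum_k\nu_k\beta_k:\ \nu\text{ a PMF},\ \sum_kk\nu_k\le N\Big\}.$$

**Theorem 6.** *If $\lambda>0$ and $\beta_0<\infty$, then*
$$\beta(1+\Gamma R)\le D(R)\le\beta(R/\log m).$$

*Proofs of Theorems 4–6:* See Appendix A.

**Remark 4.** For finite-valued measurements without a common part, the order of decay of the CEO distortion can thus be read from the Bayes risk. Exponential decay remains exponential, and a power law keeps its exponent.

## Appendix A: Proofs of the Theorems

We work with general $\Delta$, which also proves Theorem 4. The classical results that we use are stated in Appendix B.

A *product scheme* is a finite list $\mathcal E=(Q_1,\dots,Q_b)$ of test channels, applied to separate measurements, followed by a channel into $\mathbb Y$. Its response is the law of $Y$ as a function of $w$. A poll is the identity test channel, so a polling scheme is a mixture of product schemes.

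For a test channel, put $q(u)=m^{-1}\sum_aQ(u|a)$ and discard outputs with $q(u)=0$. Its *strength* is
$$v(Q)=\sum_{u,a}\frac{(Q(u|a)-q(u))^2}{q(u)}.$$
We extend $r$, $J$ and $v$ to lists by addition. They satisfy
$$\frac{\lambda}{2m}\,v(Q)\le r(Q)\le v(Q).\tag{2}$$
The upper bound follows from $r(Q)\le\max_aD(Q(\cdot|a)\|q)$. For the lower bound, $Q(u|a)\le mq(u)$, and $t\log t$ has second derivative at least $1/(mq(u))$ on $(0,mq(u)]$. Hence
$$r(Q)\ge\sum_u\frac{\mathbb E\operatorname{Var}_{w_X}(Q(u|\cdot))}{2mq(u)},$$
and Definition 3 applies.

### A. Exact simulation by polling

An *array* is a sequence $\phi=(\phi_k)_{k\ge0}$ of functions $\phi_k:\mathbb A^k\to\mathbb R$, called its levels. It *represents* the function $w\mapsto\sum_k\mathbb E_w\phi_k(A^k)$. Its *weight* and *norm* are
$$|\phi|=\sum_k\|\phi_k\|_\infty,\qquad\|\phi\|=\sum_k(1+k)\|\phi_k\|_\infty.$$
Numbers are arrays supported on level zero. The product $(\phi\psi)_k=\sum_{i+j=k}\phi_i\otimes\psi_j$ represents the product of the two functions, and $\|\phi\psi\|\le\|\phi\|\|\psi\|$.

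The *lift* $\phi^+$ adds the constant $\|\phi_k\|_\infty$ to each level $k\ge1$ and subtracts the total from level zero. It represents the same function, and its levels $k\ge1$ are nonnegative. If $\|\phi-1\|\le1$, then $\phi^+\ge0$. If in addition $\phi_0=1$, then $\|\phi^+\|\le1+2\|\phi-1\|$.

A polling scheme with outputs $u$ is the same as a family of nonnegative arrays $\Theta(u)$ for which each $\sum_u\Theta_k(u)$ is a constant $\nu_k$ and $\sum_k\nu_k=1$. The correspondence is $\Theta_k(u)=\nu_kK_k(u|\cdot)$.

**Lemma 1.** *Suppose $\lambda>0$. For every list $\mathcal E=(Q_1,\dots,Q_b)$, there is a polling scheme whose output law is $\prod_l(wQ_l)(u_l)$ for every $w\in\mathcal P(\mathbb A)$. It uses at most $b$ measurements and has mean size at most $1+\Gamma r(\mathcal E)$.*

*Proof:* Put $v_0=(252m)^{-2}$. We first show that mean size one suffices when $v(\mathcal E)\le v_0$.

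*Signed representation.* Draw $u=(u_1,\dots,u_b)$ from $q=\prod_lq_l$. Let $\xi_l$ be the level-one array $a\mapsto Q_l(u_l|a)/q_l(u_l)-1$. These arrays are independent and centered, and $\mathbb E\sum_a\xi_l(a)^2=v(Q_l)$. Let
$$\Phi_{i,j}=(1+\xi_{i+1})\cdots(1+\xi_j).$$
Then $q(u)\Phi_{0,b}$ represents the desired probability of $u$.

Level $k$ of $\Phi_{i,b}$ is a sum of tensors $\xi_{l_1}\otimes\cdots\otimes\xi_{l_k}$ with $l_1<\dots<l_k$, and distinct index sets give orthogonal terms. The expected sum of the squares of its entries is therefore at most $v_0^k$. Consequently,
$$\mathbb E\|\Phi_{i,b}-1\|\le\sum_{k\ge1}(1+k)v_0^{k/2}\le3\sqrt{v_0}.$$
Since $\Phi_{i,j}$ is a martingale in $j$, Doob's inequality gives
$$\Pr\Big\{\max_j\|\Phi_{i,j}-1\|>\tfrac14\Big\}\le12\sqrt{v_0}=\frac1{21m}.$$

*Atypical outputs.* Set $j_0=0$. Let the next *cut* $j_{s+1}$ be the first $j>j_s$ with $\|\Phi_{j_s,j}-1\|>1/4$, if there is one. By independence, the number $\kappa$ of cuts satisfies $\Pr\{\kappa\ge s\}\le(21m)^{-s}$. Thus $G=\{\kappa=0\}$ has $q(G)\ge41/42$.

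For $u\notin G$, the product $\Phi_{0,b}$ consists of $\kappa$ cut factors and $\kappa+1$ possibly empty segments. Each segment is within $1/4$ of $1$. Replace each segment by its lift, which has norm at most $3/2$. Replace each cut factor by the level-one array $Q_l(u_l|\cdot)/q_l(u_l)$, which has norm at most $2m$. The resulting product $\Psi(u)$ is nonnegative and represents the same function as $\Phi_{0,b}$. Its norm is at most $\frac32(3m)^\kappa$, so
$$\mathbb E[\|\Psi\|;G^c]\le\tfrac32\sum_{s\ge1}7^{-s}=\tfrac14.$$

*Normalization.* The array
$$Z=\mathbb E[\Phi_{0,b};G]+\mathbb E[\Psi;G^c]-1$$
represents zero, and $\|Z\|\le\frac14+\frac1{42}+\frac14$. For $u\in G$, put $\phi(u)=\Phi_{0,b}(u)-Z/q(G)$. Then
$$\|\phi(u)-1\|\le\tfrac14+\tfrac{22}{41}<1.$$
Define $\Theta(u)=q(u)\phi(u)^+$ on $G$ and $\Theta(u)=q(u)\Psi(u)$ elsewhere. These arrays are nonnegative, vanish above level $b$, and represent the desired probabilities.

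Before the $\phi(u)$ are lifted, these arrays sum to exactly the array $1$. After lifting, level $k\ge1$ therefore sums to the constant $\nu_k=\mathbb E[\|\phi_k\|_\infty;G]$, and level zero sums to $1-\sum_{k\ge1}\nu_k$. So $\Theta$ is a polling scheme, and $\sum_kk\nu_k\le1$.

*General lists.* Simulate each channel of strength greater than $v_0/2$ with one poll. Divide the others greedily into groups of strength at most $v_0$, all but one of which have strength greater than $v_0/2$. Simulate the groups independently. By (2), the mean size is at most $1+2v(\mathcal E)/v_0\le1+\Gamma r(\mathcal E)$. ∎

### B. Proofs of Theorems 1, 2(a) and 6

We use the following compactness property. A sequence of polling schemes with bounded mean size has a subsequence along which every $\nu_k$ and $K_k$ converges. By Markov's inequality, the limit is a polling scheme and the responses converge uniformly. By Fatou's lemma, the mean size does not increase in the limit.

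**Lemma 2.** *Suppose $\lambda>0$ and $(R,\Delta)$ is achievable with $L\le\infty$ agents. Then there is a sequence of finite mixtures of product schemes, each with at most $L$ channels, whose mean costs have limit superior at most $R$. Their responses converge uniformly to some $F$ with $d(F,p)\le\Delta$.*

*Proof:* We condition on the other source symbols, as in [7], [14]. Let $M_l$ be the messages and $W$ the seed. Given $(X^n,W)$, the measurements are independent. Hence the sum rate of the code is at least
$$\frac1n\sum_lI(\hat X_l^n;M_l|X^n,W)\ge\frac1n\sum_{i,l}I(\hat X_{li};M_l|X^n,W).$$
Take $i$ uniform and let $T=(i,(X_j)_{j\ne i},W)$. Then $T$ is independent of the action and measurements at time $i$. Given $T$, the messages are outputs of independent test channels applied to the $\hat X_{li}$. Together with the decoder they form a product scheme $\mathcal E_T$, and the right side above equals $\mathbb E\,r(\mathcal E_T)$.

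If $F_n$ is the mean response, the average law of $(X_i,Y_i)$ is $p_0(dx)F_n(w_x)$. The responses are polynomials of degree at most the number of agents in the code. By Carathéodory's theorem, a finite mixture has the same mean response and mean cost.

Lemma 1 and compactness give a subsequence with $F_n\to F$ uniformly. Let $\pi(x)$ record the signs of $F_y(w_x)-p(y|x)$, $y\in\mathbb Y$. Jensen's inequality, applied to the fidelity condition for this $\pi$, gives $d(F,p)\le\Delta$. ∎

**Lemma 3.** *Suppose a countable mixture of product schemes, each with at most $L$ channels, has error at most $\Delta$. Then $R_L(p,\Delta)$ is at most the mean of $r(\mathcal E)+I(X;U_1,\dots,U_b)$.*

*Proof:* For one product scheme, this quantity equals $I(\hat X_1,\dots,\hat X_b;U_1,\dots,U_b)$. Use the codes of Fact 1 and apply the final channel symbol by symbol. Given all measurements and the seed, the $X_i$ are independent, and the law of $X_i$ depends only on the measurements at time $i$. The law of large numbers gives the required joint type for every $\pi$.

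Time sharing handles finite mixtures. The set of achievable pairs $(R,\Delta)$ is closed by a diagonal argument, because a countable family of maps $\pi$ approximates every such map in probability. Truncation therefore handles countable mixtures. ∎

For $k$ polls, the rate in Lemma 3 is at most $k\log m$, which uncoded transmission also achieves. This gives the upper bounds in Theorems 1 and 2(a). For the lower bounds, apply Lemma 1 to the mixtures of Lemma 2 and pass to a limit. The limit scheme has error at most $\Delta$ and mean size at most $1+\Gamma R$.

For Theorem 6, take $\mathcal E_T$ as in the proof of Lemma 2. Lemma 1 reproduces the joint law of $X_i$ and the messages. Hence the expected distortion given $T$ is at least $\beta(1+\Gamma r(\mathcal E_T))$. The function $\beta$ is convex and nonincreasing, so Jensen's inequality gives the lower bound. For the upper bound, poll $k$ agents in $\lfloor n\nu_k\rfloor$ slots and no agent in the remaining $o(n)$ slots. ∎

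### C. Proof of Theorem 2(b)

Assume (P), and let $\mathcal P_\epsilon=\{w:\min_aw(a)\ge\epsilon\}$. Fix a smooth $\chi:\mathbb R^{m-1}\to[0,1]$ that equals one on $\mathcal P_\epsilon$ and is supported in $\mathcal P_{\epsilon/2}$.

For $s\ge1$, call a $C^3$ function $G$ on $\mathbb R^{m-1}$ an *$(a,s)$-piece* if $|G|\le a$ and its third derivatives are bounded by $as^{3/2}$. By Fact 2, its derivatives of order $j\le3$ are bounded by $Cas^{j/2}$. Also $\omega(G,t)\le Ca\min\{1,t^3s^{3/2}\}$, so
$$\|G\|_{\mathcal B}\le Cas.\tag{3}$$

**Lemma 4.** *On $\mathcal P_{\epsilon/2}$, the response of a product scheme of strength $v$ has derivatives of order $j=1,2,3$ bounded by $Cv^{j/2}$. If a mixture has mean strength $\bar v$ and response $F$, then $F^\chi=\chi F+(1-\chi)\mathrm{Unif}(\mathbb Y)$ satisfies $\|F^\chi\|_{\mathcal B}\le C(1+\bar v)$.*

*Proof:* Let $P_w$ be the output law of the list, and put $\sigma_l=(hQ_l)(u_l)/(wQ_l)(u_l)$. Then
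$$P_{w+th}(u)=P_w(u)\prod_l(1+t\sigma_l).\tag{4}$$
Under $P_w$, the $\sigma_l$ are independent, centered and bounded by $C|h|$. Since $\sum_ah(a)=0$, Cauchy–Schwarz gives
$$\sum_l\mathbb E\sigma_l^2=J_{\mathcal E}(w,h)\le Cv|h|^2.\tag{5}$$
By orthogonality, the coefficient of $t^j$ in the product in (4) has $L^2(P_w)$ norm at most $J_{\mathcal E}(w,h)^{j/2}$. This bounds directional derivatives, and polarization bounds mixed ones. Each component of the mixture thus gives a $(C,1+v)$-piece, and (3) applies. ∎

Lemma 4 and Theorem 2(a) prove $S(p,\Delta)\le C(1+R_\infty(p,\Delta))$. The other direction needs two lemmas.

**Lemma 5.** *Every $(a,s)$-piece is represented on $\mathcal P_\epsilon$ by an array of weight at most $2a$ and norm at most $Cas$.*

*Proof:* Let $\hat w_k$ be the type of $k$ samples, and let $B_kG(w)=\mathbb E_wG(\hat w_k)$. This function has a level-$k$ array of weight at most $a$. Taylor's formula gives $|G-B_kG|\le Cas/k$ on the simplex. Derivatives of $B_kG$ are averages of divided differences of $G$, multiplied by factors at most one. They therefore obey the same bounds as those of $G$. For $M\ge1$ and $k=\lceil Ms\rceil$, it follows that
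$$\chi\,(G-B_kG)\ \text{ is a }\ (C_1a/M,\ M^{2/3}s)\text{-piece},\tag{6}$$
where $C_1\ge1$ does not depend on $M$.

Take $M=(2C_1)^3$ and repeat this step on the remainder. At each step, both $a$ and $as$ decrease by a factor of at least two. Summing the arrays proves the claim. ∎

The *reserve* of a polling scheme is $\min_y\Theta_0(y)$. Suppose that arrays $D(y)$ sum to zero and have weights at most the reserve. Then
$$\Theta(y)+D(y)^+\tag{7}$$
is again a polling scheme. Its response changes by the function that $D$ represents. Its mean size grows by at most $\sum_y\|D(y)\|$, and its reserve falls by at most $\max_y|D(y)|$. If only the represented functions sum to zero, we first subtract the average array. This at most doubles the largest weight and norm.

Choose a smooth $\psi\ge0$ with $\psi(t)=0$ for $t\ge\epsilon$ and $\epsilon/2\le t+\psi(t)\le\epsilon$ on $[0,\epsilon]$. For $f\in\mathcal P(\mathbb Y)$, put
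$$\Pi(f)_y=\frac{f_y+\psi(f_y)}{1+\sum_{y'}\psi(f_{y'})}\ \ge\ \frac\epsilon4.$$
Let $g$ be a PMF with entries at least $\epsilon$. Adding $\psi(f)$ reduces the $\ell^1$ distance to $g$ by $\sum_y\psi(f_y)$, and normalizing moves the vector by the same amount. Hence
$$d(\Pi\circ F,p)\le d(F,p).\tag{8}$$

**Lemma 6.** *For PMF-valued $F\in B^2_{\infty,1}$, there is a polling scheme with response $\Pi\circ F$ on $\mathcal P_\epsilon$, mean size at most $C\|F\|_{\mathcal B}$, and reserve at least $\epsilon/8$.*

*Proof:* Extend $\Pi$ to $\mathbb R^{\mathbb Y}$ with bounded derivatives, and put $H=\Pi\circ F$. Let $F_t$ be as in Fact 2. By the chain rule and the Landau–Kolmogorov inequality, $\Pi\circ F_t$ has third derivatives at most $C\omega(F,t)/t^3$. It is within $C\omega(F,t)$ of $H$. Thus $\omega(H,t)\le C\omega(F,t)$, and $\|H\|_{\mathcal B}\le C\|F\|_{\mathcal B}$.

Put $\omega_j=\omega(H,2^{-j})$, so that $\sum_j4^j\omega_j\le C\|H\|_{\mathcal B}$. For a large integer $M$, let $i\ge0$ be the least integer with $4^i\ge M\|H\|_{\mathcal B}$, and let $k=M4^i$. Apply Fact 2 to $H$ at dyadic scales and telescope. This gives $H=G+G'$, where $G$ is a $(C,4^i)$-piece and $G'$ is a sum of $(C\omega_j,4^j)$-pieces over $j\ge i$. Note that $\sum_{j\ge i}\omega_j\le C/M$. Now write
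$$H-B_kH=(G-B_kG)+G'-B_kG'.$$
Use (6) and Lemma 5 for the first term, Lemma 5 for the second, and the level-$k$ array for the third. Together they represent $H-B_kH$ on $\mathcal P_\epsilon$ with weight at most $C/M$, where $C$ does not depend on $M$. Fix $M$ so that this weight, after the average array is subtracted, is at most $\epsilon/8$. Both $k$ and the norm are then at most $C\|H\|_{\mathcal B}$.

Since $B_kH=\epsilon/4+B_k(H-\epsilon/4)$, the function $B_kH$ has a polling scheme with reserve $\epsilon/4$ and mean size at most $k$. Apply (7). ∎

Lemma 6, inequality (8) and Theorem 2(a) give $1+R_\infty(p,\Delta)\le CS(p,\Delta)$, because $\|F\|_{\mathcal B}\ge1/|\mathbb Y|$. ∎

### D. Proof of Theorem 3(a)

We compare two lists approximately through their Fisher information, and then remove the error with (7). Take $0<\delta<1$.

**Lemma 7.** *For $K,\tau>0$, there is $V_0=V_0(m,\epsilon,K,\delta,\tau)\ge1$ with the following property. Let $V\ge V_0$, and let $\mathcal E$ and $\mathcal F$ be lists of strength at most $KV$. Suppose $J_{\mathcal F}\ge J_{\mathcal E}$ on a closed set $\Omega'\subset\mathcal P_{2\epsilon/3}$. Then the outputs of $\mathcal F$, together with $\lceil\delta V\rceil$ polls, can simulate those of $\mathcal E$ within total variation $\tau$ for every $w\in\Omega'$.*

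*Proof:* Let $w_0$ be a point of $\Omega'$ nearest to the type of the polls. For $M$ large in terms of $\delta$ and $\tau$, Chebyshev's inequality gives $|w-w_0|\le M/\sqrt V$ with probability at least $1-\tau/2$. It therefore suffices to find, for each $w_0$, a simulation with error at most $\tau/2$ at all points $w_0+h/\sqrt V$ with $|h|\le M$.

Suppose this fails along a sequence of instances with $V\to\infty$. By (5), we may assume that $J_{\mathcal E}(w_0,\cdot)/V$ and $J_{\mathcal F}(w_0,\cdot)/V$ converge to quadratic forms with matrices $J_1\preceq J_2$. The variables $\sigma_l$ in (4) are bounded and linear in $h$, and their total variance is $O(V)$. Under $w_0$, the log-likelihood ratio of $\mathcal E$ is thus
$$\sum_l\log(1+\sigma_l/\sqrt V)=V^{-1/2}\sum_l\sigma_l-\tfrac12h^{\mathsf T}J_1h+o_P(1),$$
and Lindeberg's theorem applies. The same holds for $\mathcal F$ with $J_2$.

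By Fact 3, on every finite set of $h$ the two lists are asymptotically equivalent to observing $\mathcal N(J_1h,J_1)$ and $\mathcal N(J_2h,J_2)$. The second observation can simulate the first, because it is the sum of independent $\mathcal N(J_1h,J_1)$ and $\mathcal N((J_2-J_1)h,J_2-J_1)$ variables, and this sum is sufficient for the pair. By (5), the output laws are uniformly Lipschitz in $h$ in total variation. A fine finite net of the ball $|h|\le M$ now gives a contradiction. ∎

**Lemma 8.** *Consider a countable mixture of product schemes $\mathcal E_t$, with weights $\mu_t$, finite mean strength $\bar v$ and response $F$. Suppose that lists $\mathcal F_t$ satisfy*
$$v(\mathcal F_t)\le K(1+v(\mathcal E_t)),\qquad J_{\mathcal F_t}\ge(1+\delta)J_{\mathcal E_t}\ \text{ on }\Omega.$$
*Then some mixture has response $(1-\delta)F+\delta\,\Pi\circ F$ on $\Omega$. It uses $\mathcal F_t$ with probability at most $\mu_t$, together with at most $C\delta\bar v+C_\delta$ polls on average. The constants may also depend on $K$.*

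*Proof:* Changing each coordinate of $w\in\Omega$ by at most $\delta\epsilon/3$ changes every $(wQ)(u)$ by a factor in $[1-\delta/3,1+\delta/3]$. Thus $J_{\mathcal F_t}\ge J_{\mathcal E_t}$ on the corresponding closed neighborhood $\Omega'$ of $\Omega$. Choose a smooth cutoff $\chi'$ that equals one on $\Omega$, is supported in $\Omega'$, and has derivatives up to order three bounded by $C_\delta$.

Fix $\tau\in(0,1)$, to be chosen below, and write $V_t=v(\mathcal E_t)$. Let $V_0$ be given by Lemma 7, with $2K+1$ in place of $K$. If $V_t<V_0$, simulate $\mathcal E_t$ exactly by Lemma 1. Otherwise use Lemma 7, and call the resulting response $\tilde F_t$. Let $F_t$ be the response of $\mathcal E_t$. By Lemma 4,
$$\chi'(F_t-\tilde F_t)\ \text{ is a }\ (C_\delta\tau,\ \tau^{-2/3}V_t)\text{-piece},$$
where $C_\delta$ does not depend on $\tau$.

Let $\tilde F$ be the mean response of all these simulations. Lemma 5 represents $F-\tilde F$ on $\Omega$ by arrays $D(y)$ that sum to zero, with
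$$|D(y)|\le C_\delta\tau,\qquad\|D(y)\|\le C_\delta\tau^{1/3}\bar v.$$
Choose $\tau$ so that $|D(y)|\le\delta\epsilon/8$ and $\sum_y\|D(y)\|\le\delta\bar v$.

With probability $1-\delta$, run the simulations. With probability $\delta$, run the scheme of Lemma 6 for $F^\chi$, corrected as in (7) by $(1-\delta)D/\delta$. On $\Omega$, the response is
$$(1-\delta)\tilde F+\delta\,\Pi\circ F+(1-\delta)(F-\tilde F),$$
as required. The first branch contributes at most $\delta\bar v+C_\delta$ polls on average. By Lemma 4, the second contributes at most $C\delta(1+\bar v)$. ∎

By (8) and convexity, this replacement does not increase the error. Also $1/C\le c_-\le c_+\le\log m$, by (2), (5) and the identity test channel.

*Lower bound.* Start from the mixtures of Lemma 2. On $\Omega$ we have $J_{\mathcal E_t}\le r(\mathcal E_t)J_0/c_-$. Let $\mathcal F_t$ consist of $\lceil(1+\delta)r(\mathcal E_t)/c_-\rceil$ polls. By (2), Lemma 8 applies with $K\le C$. Passing to the limit by compactness gives
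$$N_\infty(p,\Delta)\le(1/c_-+C\delta)R+C_\delta.$$

*Upper bound.* Start from a polling scheme of mean size $N$ and error at most $\Delta$. Choose $Q$ with $r(Q)\le(c_++\delta)\eta_{\min}(Q)$. Replace $k$ polls by $\lceil(1+\delta)k/\eta_{\min}(Q)\rceil$ copies of $Q$. This list costs at most $(1+\delta)(c_++\delta)k+\log m$, so its strength is at most $C(1+k)$. Lemma 8 gives a mixture with error at most $\Delta$ and mean cost
$$\bar r\le(c_++C\delta)N+C_\delta.$$

For a list of strength $v$, inequality (5) gives
$$D(P_w\|P_{w'})\le J_{\mathcal E}(w',w-w')\le Cv|w-w'|^2.$$
Comparing with the uniform mixture over a net of $\mathcal P_\epsilon$ of mesh $(1+v)^{-1/2}$ gives $I(X;U_1,\dots,U_b)\le C\log(2+v)$. By Lemma 3, (2) and Jensen's inequality,
$$R_\infty(p,\Delta)\le\bar r+C\log(2+\bar r).$$
Rescaling $\delta$ proves both bounds. ∎

### E. Proof of Theorem 3(b)

For a response $F$, write $J_F(w,h)=\sum_y(\partial_hF_y)^2/F_y$. The score of the output of a product scheme is the conditional mean of the score $\sum_l\sigma_l$. Hence $J_{\mathcal E}-J_F$ is the least mean-square error in estimating that score from $Y$. For a mixture, convexity gives $J_F\le\mathbb EJ_{\mathcal E_T}$.

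Given a vector statistic $Z$ and a large integer $M$, let $Y=\lfloor MZ\rfloor\bmod M^2$, coordinatewise. With probability $M^{-4}$, replace $Y$ by a uniform symbol. Estimate $Z$ by the point of the grid of mesh $1/M$ that is consistent with $Y$ and nearest to $\mathbb E_wZ$. The error is $O(1/M)$ unless the symbol was replaced or $|Z-\mathbb E_wZ|>M/4$. If the fourth central moment of $Z$ is bounded, the mean-square error is therefore $O(M^{-2})$.

In both constructions below, the target is $p(\cdot|x)=H_k(w_x)$, where $H_k$ is the response of such a $Y$. It satisfies (P) uniformly in $k$. Any continuously differentiable response with zero error agrees with $H_k$ on $\Omega$. Their gradients also agree there, since $\Omega$ is the closure of its interior.

*The constant $c_-$.* Choose $Q$, $w_0\in\Omega$ and $h$ with $r(Q)J_0(w_0,h)/J_Q(w_0,h)\le c_-+\delta$. Let $Z$ be $k^{-1/2}$ times the score of $k$ copies of $Q$ at $(w_0,h)$. For large $M$, uniformly in $k$,
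$$J_{H_k}(w_0,h)\ge(1-\delta)kJ_Q(w_0,h).$$
Thus $N_\infty(p)\ge(1-\delta)kJ_Q(w_0,h)/J_0(w_0,h)$. On the other hand, Lemma 3 gives $R_\infty(p)\le kr(Q)+O(\log k)$.

*The constant $c_+$.* Let $Z=\sqrt k\,\hat w_k$, so that $N_\infty(p)\le k$. Every score is a linear function of $Z-\mathbb E_wZ$. For large $M$, we therefore have $J_{H_k}\ge(1-\delta)kJ_0$ throughout $\Omega$.

Take the mixtures of Lemma 2 for this target. By Lemma 4 their second derivatives are bounded, so their gradients converge uniformly on $\Omega$. Eventually $\mathbb EJ_{\mathcal E_T}\ge(1-2\delta)kJ_0$ on $\Omega$. Pad the lists of such a mixture to a common length $b$. Let $Q$ draw $T$ and a uniform index $l\le b$, apply the corresponding channel, and reveal all three results. Then
$$r(Q)=\mathbb E\,r(\mathcal E_T)/b,\qquad\eta_{\min}(Q)\ge(1-2\delta)k/b.$$
It follows that $R_\infty(p)\ge(1-2\delta)c_+k$. By Theorem 2(a), also $N_\infty(p)\to\infty$.

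In both cases, take $k$ large and rescale $\delta$. ∎

### F. Proof of Theorem 5

Assumption (P) holds with $\epsilon=1/4$, so it suffices to estimate $S(p,\Delta)$. Put $z=x-\frac12$ and $g(z)=\frac14z^\alpha\mathbf 1\{z>0\}$. Constants may now depend on $\alpha$.

For the upper bound, choose a smooth $\zeta\ge0$, supported in $[\frac12,2]$, with $\sum_{j\in\mathbb Z}\zeta(2^jz)=1$ for $z>0$. Each $g(z)\zeta(2^jz)$ is a $(C2^{-j\alpha},4^j)$-piece. The function
$$\tfrac12+\sum_{j=1}^ig(z)\zeta(2^jz)$$
takes values in $[\frac12,\frac34]$ and has error at most $C2^{-i(1+\alpha)}$. By (3), its Besov norm is at most $C\sum_{j=0}^i2^{j(2-\alpha)}$. Choose the least $i$ for which the error bound is at most $\Delta$.

For the lower bound, let $d(F,p)\le\Delta$ and $t\le1/12$. For $-3t\le z\le-2t$, the third difference of $g$ with step $t$ equals $g(z+3t)$. Its integral over this interval is $ct^{1+\alpha}$ with $c>0$. Replacing the target by $F$ changes the integral by at most $4\Delta$. Hence $t\,\omega(F,t)\ge ct^{1+\alpha}-4\Delta$, and
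$$\|F\|_{\mathcal B}\ge\frac c2\int_{(8\Delta/c)^{1/(1+\alpha)}}^{1/12}t^{\alpha-3}\,dt.$$
This matches the upper bound in all three cases. ∎

## Appendix B: Classical Results

**Fact 1 (Berger–Tung coding [12], [13]).** Fix finite-valued memoryless sources $\hat X_1,\dots,\hat X_b$ and separate test channels with outputs $U_1,\dots,U_b$. At any sum rate above $I(\hat X_1,\dots,\hat X_b;U_1,\dots,U_b)$, separate encoders allow a decoder to produce $U$-sequences whose joint type with the sources converges in probability to the prescribed law.

**Fact 2 (Smoothing and interpolation [23, Ch. 5]).** Let $F$ be bounded and continuous on $\mathbb R^d$, and let $0<t\le1$. There is a $C^3$ function $F_t$ with
$$\|F-F_t\|_\infty+t^3\|\partial^3F_t\|_\infty\le C_d\,\omega(F,t).$$
For bounded $C^3$ functions $G$ and $j=1,2$, the Landau–Kolmogorov inequality states that
$$\|\partial^jG\|_\infty\le C_d\|G\|_\infty^{1-j/3}\|\partial^3G\|_\infty^{j/3}.$$
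Here $\|\partial^jG\|_\infty$ is the largest supremum of a partial derivative of order $j$.

**Fact 3 (Convergence of experiments [22]).** Let $h$ range over a finite subset of $\mathbb R^d$ containing zero, and let the laws $P_{n,h}$ be mutually absolutely continuous for each $n$. Suppose that, under $P_{n,0}$, the variables $\log(dP_{n,h}/dP_{n,0})$ converge jointly in law to $h^{\mathsf T}Z-\frac12h^{\mathsf T}Jh$, where $Z\sim\mathcal N(0,J)$. Then there are Markov kernels, independent of $h$, that carry $P_{n,h}$ to $\mathcal N(Jh,J)$ and back with total variation errors tending to zero.

## References

[1] M. Mylonakis, P. A. Stavrou and M. Skoglund, "Remote empirical coordination," arXiv:2004.08601, 2020.

[2] P. Cuff, H. Permuter and T. Cover, "Coordination capacity," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[3] G. Kramer and S. Savari, "Communicating probability distributions," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

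[4] M. Mylonakis, P. A. Stavrou and M. Skoglund, "Empirical coordination subject to a fidelity criterion," arXiv:1907.06445, 2019.

[5] M. Raginsky, "Empirical processes, typical sequences and coordinated actions in standard Borel spaces," arXiv:1009.0282, 2010.

[6] Y. Hamdi and D. Gündüz, "Remote channel synthesis," arXiv:2507.15757, 2025.

[7] T. Berger, Z. Zhang and H. Viswanathan, "The CEO problem," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[8] H. Viswanathan and T. Berger, "The quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 43, 1997.

[9] Y. Oohama, "The rate-distortion function for the quadratic Gaussian CEO problem," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

[10] A. Vempaty and L. R. Varshney, "The non-regular CEO problem," arXiv:1408.0573, 2014.

[11] D. Seo and L. R. Varshney, "The CEO problem with $r$th power of difference and logarithmic distortions," arXiv:1812.00903, 2018.

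[12] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, *Multiterminal Source Coding*, Ph.D. thesis, Cornell University, 1978.

[13] T. S. Han and K. Kobayashi, "A unified achievable rate region for a general class of multiterminal source coding systems," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[14] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[15] K. Eswaran and M. Gastpar, "Remote source coding under Gaussian noise: Dueling roles of power and entropy power," arXiv:1805.06515, 2018.

[16] L. P. Barnes and A. Özgür, "Fisher information and mutual information constraints," in *Proc. IEEE ISIT*, 2021.

[17] M. S. Keane and G. L. O'Brien, "A Bernoulli factory," *ACM Trans. Model. Comput. Simul.*, vol. 4, 1994.

[18] Ş. Nacu and Y. Peres, "Fast simulation of new coins from old," *Ann. Appl. Probab.*, vol. 15, 2005.

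[19] O. Holtz, F. Nazarov and Y. Peres, "New coins from old, smoothly," *Constr. Approx.*, vol. 33, 2011.

[20] J. Koskela, T. Karvonen, K. Łatuszyński and D. Spanò, "A debiased Bernoulli factory and unbiased estimation of a probability," arXiv:2510.01941.

[21] S. Ben-David and E. Blais, "A tight composition theorem for the randomized query complexity of partial functions," in *Proc. IEEE FOCS*, 2020.

[22] L. Le Cam and G. L. Yang, *Asymptotics in Statistics: Some Basic Concepts*, 2nd ed., Springer, 2000.

[23] C. Bennett and R. Sharpley, *Interpolation of Operators*, Academic Press, 1988.
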